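\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\ERM}{\mathsf{ERM}}
\newcommand{\OPT}{\mathsf{OPT}}

\begin{document}

\title{On the Hardness of Deception in Repeated Games: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the Hardness of Deception in Repeated Games}
\institute{}
\maketitle

\begin{abstract}
An opponent who always best-responds to our past play can be led into a trap,
but finding the quickest way there may be intractable. Ahmadi, Blum, Chakarov,
and Dutz proved that against such an opponent, one who uses Empirical Risk
Minimization (ERM), it is NP-hard to come within any constant factor or any
additive $T^\alpha$, $0<\alpha<1$, of the best $T$-round payoff, even in
zero-sum games. We give a short proof of their theorem. The payoff matrix
consists of the incidence matrix of a graph and a multiple of the identity, and
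the optimal payoff is an explicit function of the vertex cover number. Both
hardness claims can be read off this formula. The formula also gives hardness
for payoffs in $\{-1,0,1\}$, which answers a question of Ahmadi et al.
\end{abstract}

\section{Introduction}
\label{section:introduction}

In this paper, we revisit the computational cost of deceiving a learner. Two
players repeat a normal-form game for $T$ rounds. One of them, the opponent,
uses Empirical Risk Minimization ($\ERM$, also called Follow-the-Leader or
fictitious play), and so always best-responds to the history. The other, the
optimizer, knows this and may spend early rounds steering the opponent toward
actions that can be exploited later. Can a nearly optimal plan be found
efficiently? Ahmadi et al.~\cite[Theorem~8]{ahmadi} showed that it cannot unless
$\mathrm{P}=\mathrm{NP}$, even when the game is zero-sum.

Where does the difficulty come from? Consider a zero-sum game in which the
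optimizer's payoffs are nonnegative. An opponent action that would have lost
nothing so far is then as good as any in hindsight, so $\ERM$ plays the first
such action on its list. To bring the opponent to a profitable action near the
end of the list, the optimizer has to spoil every action before it. Doing so in
few rounds is a covering problem.

\subsection{Our Contributions}

We turn this observation into a proof of the hardness theorem of~\cite{ahmadi}
at full strength (Theorem~\ref{thm:hardness}). The only outside fact it uses is
the NP-hardness of Vertex Cover.

The original proof reduces from 3-SAT through a payoff function with nine cases.
It balances the cumulative payoffs of three kinds of opponent actions, and it
separately rules out collecting the reward early, assigning a variable twice,
and leaving a clause unsatisfied. A second construction then handles additive
error. In our game there is no consistency condition to enforce, and the only
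thing we need to know about a cumulative payoff is whether it is zero. One
instance serves for both kinds of error.

Ahmadi et al.\ also ask whether hardness persists in zero-sum games with integer
payoffs of size $o(T)$. The same game shows that it does, already for payoffs in
$\{-1,0,1\}$ (Theorem~\ref{thm:small}).

\subsection{Related work}

\paragraph{Optimizing against ERM.}
Assos, Dagan, and Daskalakis~\cite{assos2024} proved hardness for general-sum
games, with a constant additive gap, by a reduction from Hamiltonian Cycle. The
closest work to ours is~\cite{ahmadi}, which contains the only earlier proof of
Theorem~\ref{thm:hardness} that we know. We keep its outer plan: a large payoff
sits on an opponent action that is last in the tie-breaking order, and the
horizon leaves just enough time to play an NP witness and then collect. Taking
disjoint copies of an instance, as we do for Theorem~\ref{thm:small}, also
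appears there. What we change is the way the opponent is made to check the
witness.

\paragraph{Optimizing against Other Learners.}
Assos, Dagan, and Rajaraman~\cite{assos2025} obtained an $\Omega(T)$ additive
gap against Multiplicative Weights. Su and Vlatakis-Gkaragkounis~\cite{su}
extended this to a class of mean-based learners that includes $\ERM$. They start
from a gap version of Independent Set due to Dinur and Safra~\cite{dinur}, and
their learner, like ours, has an action for each edge. In contrast to our
setting, both results concern general-sum games.

\paragraph{Lower Bounds for Deterministic Learners.}
Our optimizer always inflicts a loss on the action that the opponent is about to
play. This is the textbook adversary for deterministic online learning; see, for
example, Blum and Mansour~\cite{blum}.

\section{Model}
\label{section:model}

We work in the model of~\cite{ahmadi}. The optimizer $A$ picks rows and the
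opponent $B$ picks columns. When row $a$ meets column $b$, they receive
$u^A(a,b)$ and $u^B(a,b)$, respectively. All our games are zero-sum, that is,
$u^B=-u^A$.

\subsection{Opponent Strategy}

\begin{definition}[Score and $\ERM$]
After the optimizer has played $a_1,\dots,a_{t-1}$, column $b$ has \emph{score}
$\sum_{s<t}u^B(a_s,b)$. In round $t$, an $\ERM$ opponent plays a column $b_t$ of
maximum score. Ties are resolved by a fixed order, in which we list the columns
from left to right.
\end{definition}

\subsection{The Optimizer's Problem}

The input is a payoff matrix and a horizon $T$. In our reductions, $T$ and all
payoffs are polynomially bounded integers, so they may be written in unary.

\begin{definition}[Approximation]
The \emph{payoff} of a sequence $a_1,\dots,a_T$ is $\sum_{t=1}^T u^A(a_t,b_t)$,
and $\OPT$ is the largest payoff of any sequence. A sequence is a
\emph{$1/\rho$-approximation} if its payoff is at least $\OPT/\rho$, and a
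\emph{$\Delta$-additive approximation} if its payoff is at least $\OPT-\Delta$.
\end{definition}

We will always have $\OPT\ge 0$, so it suffices to consider integers $\rho\ge1$
in order to rule out every constant factor.

A \emph{vertex cover} of a graph $G=(V,E)$ is a set of vertices that contains an
endpoint of every edge, and $\tau=\tau(G)$ is the smallest size of one. Given
$G$ and an integer $1\le k\le|V|$, it is NP-hard to decide whether
$\tau\le k$~\cite{karp}.

\section{Structural Properties of the Cover Game}
\label{section:structure}

\begin{definition}[Cover game]
Let $G=(V,E)$ be a graph and let $T,L\ge1$ be integers. The zero-sum game
$\Gamma(G,T,L)$ lasts $T$ rounds. Its rows are the vertices of $G$ and $T$
further actions $d_1,\dots,d_T$. Its columns are the edges of $G$, followed by
$T$ \emph{traps} $D_1,\dots,D_T$. The optimizer's payoffs are
\[
  u^A(v,e)=1 \ \text{ if $v$ is an endpoint of $e$},
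  \qquad u^A(d_i,D_i)=L,
\]
and $0$ in all other entries.
\end{definition}

\begin{table}[htbp]
\centering
\caption{The optimizer's payoffs for the path $x$--$y$--$z$ with $T=2$. The
sequence $y,d_1$ meets the columns $xy,D_1$ and earns $1+L$.}
\label{tab:example}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{c|cc|cc|}
      & $xy$ & $yz$ & $D_1$ & $D_2$ \\ \hline
$x$   & $1$  & $0$  & $0$   & $0$   \\
$y$   & $1$  & $1$  & $0$   & $0$   \\
$z$   & $0$  & $1$  & $0$   & $0$   \\ \hline
$d_1$ & $0$  & $0$  & $L$   & $0$   \\
$d_2$ & $0$  & $0$  & $0$   & $L$   \\ \hline
\end{tabular}
\end{table}

Table~\ref{tab:example} shows an example. Call an edge \emph{fresh} if neither
of its endpoints has been played yet, and call a trap $D_i$ \emph{fresh} if
$d_i$ has not been played yet.

\begin{proposition}
\label{prop:fresh}
The opponent always plays the leftmost fresh column. In particular, it plays a
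trap only if the vertices played in earlier rounds form a vertex cover.
\end{proposition}

\begin{proof}
Fresh columns have score $0$, and all other columns have negative score. A fresh
column exists because there are $T$ traps and fewer than $T$ earlier rounds.
Since the edges are to the left of the traps, a trap is played only when no edge
is fresh. \qed
\end{proof}

\begin{proposition}
\label{prop:value}
In $\Gamma(G,T,L)$ we have $\OPT=T+(L-1)\max(T-\tau,0)$.
\end{proposition}

\begin{proof}
The right-hand side is the total of $\min(\tau,T)$ rounds that pay $1$ and the
remaining rounds paying $L$.

No sequence earns more. Before a round $t\le\tau$, fewer than $\tau$ vertices
have been played. By Proposition~\ref{prop:fresh}, the opponent then plays an
edge, which pays at most $1$. Any other round pays at most $L$.

To earn this much, fix a vertex cover $C$ of size $\tau$. The history determines
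the opponent's next column, so the optimizer can answer it: a trap $D_i$ with
$d_i$, earning $L$, and an edge with one of its endpoints in $C$, earning $1$.
The edge is fresh, so this endpoint has not been played before. Hence at most
$|C|=\tau$ rounds pay $1$, and all others pay $L$. \qed
\end{proof}

\section{Hardness Results}
\label{section:hardness}

We can now prove the theorem of Ahmadi et al.

\begin{theorem}[{\cite[Theorem~8]{ahmadi}}]
\label{thm:hardness}
Fix an integer $\rho\ge1$ and a constant $0<\alpha<1$. Against $\ERM$, computing
a $1/\rho$-approximation is NP-hard, and so is computing a $T^\alpha$-additive
approximation. This holds even for zero-sum games in which the optimizer's
payoffs are nonnegative.
\end{theorem}

\begin{proof}
Given a Vertex Cover instance $(G,k)$, build $\Gamma(G,T,L)$ with $T=k+1\ge2$
and $L=\rho T+1$, and apply Proposition~\ref{prop:value}. If $\tau>k$, then
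$\OPT=T$. If $\tau\le k$, then $\OPT\ge(\rho+1)T$, so both $\OPT/\rho$ and
$\OPT-T^\alpha$ exceed $T$. Thus an approximation of either kind has payoff
greater than $T$ if and only if $\tau\le k$. Building the game and evaluating a
sequence both take polynomial time. \qed
\end{proof}

As in~\cite{ahmadi}, the large payoff $L$ in this reduction exceeds $T$. It is
natural to ask whether the gap is only an effect of this scale. The next theorem
shows that it is not, and so answers the question of~\cite{ahmadi} about small
integer payoffs. Its proof applies Proposition~\ref{prop:value} to disjoint
copies of $G$ and can be found in Appendix~\ref{appendix:proofs}.

\begin{theorem}
\label{thm:small}
Both problems in Theorem~\ref{thm:hardness} remain NP-hard for zero-sum games
under either of the following restrictions:
\begin{enumerate}
\item all payoffs lie in $\{-1,0,1\}$;
\item the optimizer's payoffs are integers in $[0,T^\varepsilon]$, for any fixed
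$\varepsilon>0$.
\end{enumerate}
\end{theorem}

Neither theorem relies on a prior inapproximability result. If we allow one,
namely that of Dinur and Safra~\cite{dinur}, the additive gap becomes linear in
$T$. This proof is also in Appendix~\ref{appendix:proofs}.

\begin{theorem}
\label{thm:linear}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm computes a
$T/4$-additive approximation against $\ERM$ in zero-sum games with payoffs in
$\{-1,0,1\}$.
\end{theorem}

\section{Discussion and Future Work}

We gave a zero-sum game in which the number of rounds needed to lead $\ERM$ into
a trap is exactly the vertex cover number of a graph. This one fact yields the
multiplicative and additive hardness results of~\cite{ahmadi}, as well as their
extension to games with three payoff values.

\paragraph{Open questions and future work.}
In our games each player has at least $T$ actions. For general-sum games, a
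linear additive gap is known with only $T^\beta$ actions, for any fixed
$\beta\in(0,1]$~\cite{su}. We do not know whether the same is true against
$\ERM$ in zero-sum games with bounded payoffs. Our argument also leaves aside
zero-sum games with only two payoff values, since the cover game with $L=1$
always has $\OPT=T$.

\appendix

\section{Proofs from Section~\ref{section:hardness}}
\label{appendix:proofs}

Let $\Gamma'(G,T)$ be the zero-sum game obtained from $\Gamma(G,T,2)$ by
subtracting $1$ from every entry of $u^A$. Its payoffs lie in $\{-1,0,1\}$. In
each round the subtraction moves all scores by the same amount, so the opponent
behaves as before, and the payoff of every sequence drops by $T$. By
Proposition~\ref{prop:value},
\begin{equation}
\label{eq:shifted}
  \OPT=\max(T-\tau(G),0) \qquad\text{in } \Gamma'(G,T).
\end{equation}

\begin{proof}[of Theorem~\ref{thm:small}]
Let $(G,k)$ be a Vertex Cover instance with $\tau=\tau(G)$. For an integer $r$
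chosen below, let $rG$ consist of $r$ disjoint copies of $G$, and set
$T=r(k+1)$. Then $T-\tau(rG)=r(k+1-\tau)$, which is at most $0$ if $\tau>k$ and
at least $r$ if $\tau\le k$.

\smallskip\noindent\textbf{Part 1.}
Let $q=\lceil\alpha/(1-\alpha)\rceil$ and $r=(k+2)^q$. Since
$\alpha(q+1)\le q$, we have $T^\alpha<(k+2)^{\alpha(q+1)}\le r$. Use the game
$\Gamma'(rG,T)$ and apply~\eqref{eq:shifted}. If $\tau>k$, then $\OPT=0$. If
$\tau\le k$, then $\OPT\ge r>T^\alpha$. Hence an approximation of either kind
has positive payoff if and only if $\tau\le k$.

\smallskip\noindent\textbf{Part 2.}
Let $L=\rho(k+1)+1$ and $r=L^{\lceil1/\varepsilon\rceil}$, so that
$L\le r^\varepsilon\le T^\varepsilon$. Use the game $\Gamma(rG,T,L)$ and apply
Proposition~\ref{prop:value}. If $\tau>k$, then $\OPT=T$. If $\tau\le k$, then
$\OPT\ge T+(L-1)r=(\rho+1)T$. As in Theorem~\ref{thm:hardness}, an approximation
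of either kind has payoff greater than $T$ if and only if $\tau\le k$.

\smallskip
In both parts $r$ is polynomial in $k$, so the reduction runs in polynomial
time. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:linear}]
Dinur and Safra~\cite{dinur} proved that it is NP-hard to approximate Minimum
Vertex Cover within a factor of $1.3606$. We show that a $T/4$-additive
approximation algorithm would achieve the smaller factor $4/3$.

Given $G=(V,E)$, run the algorithm on $\Gamma'(G,T)$ for each
$T=1,\dots,2|V|+1$. Only trap columns contain positive entries of $u^A$. So
whenever the output has positive payoff, the opponent plays a trap in some
round. By Proposition~\ref{prop:fresh}, the vertices played before that round
form a vertex cover, of size at most $T-1$. This happens in particular for
$T=\lfloor4\tau/3\rfloor+1$, where by~\eqref{eq:shifted} the output has payoff
at least $T-\tau-T/4>0$. The smallest cover found therefore has size at most
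$4\tau/3$. \qed
\end{proof}

\end{document}
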